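# STABLY INVEX SYMMETRIC REGULARIZERS CANNOT BEAT THE ℓ1-NORM IN UNIFORM SPARSE RESTORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-convex regularizers can identify sparse signals from fewer measurements than the ℓ1-norm, provided that a global minimizer is found. Invexity, which makes every stationary point a global minimizer, promises this gain together with the guarantees of convexity. We prove that there is a topological obstruction to having both.

Take any matrix, and any support on which ℓ1-minimization fails for some signal. Then every locally Lipschitz regularizer that is invariant under permutations and sign changes has a wrong, nearly stationary point for some signal on that support. "Nearly" means that subgradients are averaged over rearrangements that move the point, in ℓ1-distance, by at most four times its largest error entry. No averaging is needed for separable regularizers, or for regularizers that are concave and non-decreasing in the magnitudes.

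For Gaussian matrices of fixed aspect ratio, the largest sparsity at which such points can be excluded for all signals therefore equals the ℓ1 threshold, up to lower-order terms. We give versions for non-convex fidelity terms, for Lipschitz denoising iterations, and, with a factor two in the rank, for matrices. Finally, no lower semi-continuous coercive regularizer, symmetric or not, avoids spurious local minimizers for all matrices with restricted isometry constant below a given $\delta>1/\sqrt2$, once the sparsity is large.

## 1 INTRODUCTION

Signal restoration seeks a signal $z\in\mathbb R^n$ from data $y=Az$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Given a regularizer $g$, one solves

$$\text{minimize } g(x)\quad\text{subject to}\quad Ax=y, \tag{1}$$

or, with a fidelity term $f$,

$$\text{minimize } g(x)+f(Ax-y). \tag{2}$$

For sparse signals, the ℓ1-norm makes program (1) convex, but it requires more measurements than identifiability does. Pinilla et al. (2022) and Pinilla & Thiyagalingam (2024) propose invex regularizers and fidelity terms, with the aim of restoring better than the ℓ1-norm while retaining global optimality. Their recovery theorem assumes a restricted isometry constant $\delta_{2k}<4/\sqrt{41}$, under which the ℓ1-norm already succeeds. This leaves the central question open: *can an invex program restore all sparse signals from a matrix on which the ℓ1-norm fails?*

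The design space is large. A regularizer may couple all coordinates, adapt to the scale of its argument, be learned from data, or be tuned to $A$. An obstruction must therefore use very little about $g$. Our main one uses only that $g$ is locally Lipschitz and treats all coordinates and both signs alike. Our contributions are the following.

- For every matrix and support, failure of the ℓ1-norm forces a wrong, nearly stationary point for every such regularizer (Theorem 1). The point is exactly stationary for the separable and concave families (Theorem 2).
- We determine the best uniform threshold for stable invexity, up to an error controlled by the coherence of $A$ (Theorem 3).
- We extend the obstruction to outliers, to low-rank matrices with a factor two in the rank, and to Lipschitz denoising iterations that satisfy an error bound (Theorems 4–6).
- We show that $1/\sqrt2$ is the best restricted isometry constant for excluding spurious local minimizers, among all lower semi-continuous coercive regularizers (Theorem 7).

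All of these results concern guarantees that hold simultaneously for all signals on a support, or for all signals of a given sparsity or rank.

## 2 PRELIMINARIES

We write $x[i]$ for the $i$-th entry of $x$, and $x_S$ for the vector equal to $x$ on $S$ and zero elsewhere. The Clarke subdifferential $\partial g$ of a locally Lipschitz function has non-empty convex values and a closed graph, and it is locally bounded. The set $\partial g(x)$ is the convex hull of the limits of gradients at points tending to $x$, and any null set of points may be avoided (Clarke, 1983, Chapter 2).

**Definition 1 (Symmetric function).** A function $g$ is *symmetric* if $g(\Pi x)=g(x)$ for every signed permutation matrix $\Pi$. In the locally Lipschitz case this gives $\partial g(\Pi x)=\Pi\,\partial g(x)$.

**Definition 2 (Stationary point).** For $\rho\ge0$ let

$$\partial_\rho g(x)=\operatorname{conv}\bigcup\{\partial g(\Pi x):\ \|\Pi x-x\|_1\le\rho\}.$$

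A feasible $x$ is *$\rho$-stationary* for program (1) if $0\in\partial_\rho g(x)+\operatorname{range}(A^T)$. It is $\rho$-stationary for program (2) if $0\in\partial_\rho g(x)+A^T\partial f(Ax-y)$. For $\rho=0$ we say *stationary*.

The set $\partial_\rho g(x)$ is contained in the subdifferential of Goldstein (1977) for the ℓ1-ball of radius $\rho$. Thus Definition 2 is more demanding than his notion of approximate stationarity.

A function is invex exactly when its stationary points are global minimizers (Ben-Israel & Mond, 1986). An invex program that restores $z$ therefore has no other stationary point. We use the following stable form of this property.

**Definition 3 (Stable invexity).** A regularizer is *stably invex on $S$* if, for every $z$ supported in $S$ and $y=Az$, no feasible $x\ne z$ is $\rho$-stationary for program (1) with $\rho=4\|x-z\|_\infty$.

Two constants of the matrix will appear:

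$$\theta(S)=\max_{0\ne h\in\ker A}\frac{\|h_S\|_1}{\|h\|_1},\qquad \gamma=\max_{0\ne h\in\ker A}\frac{\|h\|_\infty}{\|h\|_1}.$$

The ℓ1-norm restores every signal supported in $S$ if and only if $\theta(S)<1/2$ (Foucart & Rauhut, 2013, Theorem 4.4).

If the columns $a_i$ of $A$ are non-zero, the identity $\langle a_i,Ah\rangle=0$ gives $\gamma\le\max_{i\ne j}|\langle a_i,a_j\rangle|/\|a_i\|_2^2$. The radius in Definition 3 is at most $4\gamma\|x-z\|_1$. For incoherent matrices it is therefore a vanishing fraction of the error.

### 2.1 RELATED WORK

*Global minimizers.* Gribonval & Nielsen (2007) show that uniform recovery by the ℓ1-norm implies uniform recovery by the global minimizers of their sparseness measures. Tran & Webster (2019) extend this to a class of symmetric concave penalties. The converse fails, since the trimmed lasso needs only $2k$ generic measurements (Amir et al., 2021). Our results give a converse once wrong stationary points are excluded.

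*Separable penalties.* For weakly convex sparseness measures, scaling the signal to zero shows that the null space constant equals that of the ℓ1-norm (Chen & Gu, 2014). For the ℓp-quasinorm, every basic feasible solution is a local minimizer (Ge et al., 2011). Neither argument covers general regularizers that adapt to scale. For quadratic envelopes, Carlsson et al. (2020) give sufficient conditions for the uniqueness of sparse stationary points.

*Optimal regularizers.* Traonmilin et al. (2021) prove that the ℓ1 and nuclear norms are optimal among convex regularizers, for criteria based on restricted isometries. Celentano & Montanari (2022) prove lower bounds for symmetric convex penalties under Gaussian designs. McRae & Zhang (2026) compare the restricted isometry thresholds of convex and rank-constrained programs. Our main theorem assumes neither convexity nor a model for the matrix.

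## 3 LIMITS OF INVEX REGULARIZERS

The following is our main result.

**Theorem 1.** Let $h\in\ker A$ be non-zero, with $\Delta=\|h_S\|_1-\|h_{S^c}\|_1\ge0$. Put $\kappa=\min\{1,\|h\|_\infty/\Delta\}$, with $\kappa=1$ if $\Delta=0$. Let $g$ be symmetric and locally Lipschitz, and let $r>0$.

Then there are a signal $z$ supported in $S$ and a point $x$ with $\|x-z\|_2=r$ such that $x$ is $\rho$-stationary for program (1) with $y=Az$, where

$$\rho=4\|x_{S^c}\|_\infty\le4\|x-z\|_\infty .$$

Only rearrangements that also satisfy $\|\Pi x-x\|_2\le\sqrt\kappa\,\rho$ are needed. The same statement holds for program (2), for every even, locally Lipschitz $f$.

The proof is in Appendix A. Both $g$ and $f$ may depend on $A$ and $S$.

The idea is that the signal can be chosen to mirror the error. Given the entries of $x$ outside $S$, we choose those in $S$ so that their contribution to the derivative of $g$ along $h$ cancels the rest. The inequality $\Delta\ge0$ says precisely that there is enough mass on $S$ to do so, and symmetry makes one choice work for every $g$. This solves one of the stationarity equations. Borsuk's antipodal theorem then solves all the others.

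For the most common families the tolerance disappears.

**Theorem 2.** In Theorem 1 one can take $\rho=0$ if the locally Lipschitz function $g$ has either of the forms

- (a) $g(x)=\sum_i s(|x[i]|)$;
- (b) $g(x)=G(|x|)$, where $G$ is permutation invariant, concave, and non-decreasing in each variable on $[0,\infty)^n$.

In case (b), suppose also that $\Delta>0$, that $G$ is continuously differentiable on $[0,\infty)^n\setminus\{0\}$, and that $\partial_iG>0$ there whenever the $i$-th variable vanishes. Then, for some $z$ supported in $S$, program (1) has a local minimizer other than $z$.

The proof is in Appendix B. Case (a) contains every locally Lipschitz admissible function of Pinilla & Thiyagalingam (2024). Case (b) contains $\ell_1-\ell_2$, the trimmed lasso, and the non-convex sorted ℓ1 penalties.

Let $k_1$ be the largest $k$ for which the ℓ1-norm restores all $k$-sparse signals. Let $k_{\rm inv}$ be the largest $k$ for which some symmetric locally Lipschitz regularizer is stably invex on all supports of size at most $k$, and put $k_{\rm inv}=0$ if there is none.

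**Theorem 3.** The following hold for every $A$ with $m<n$.

1. If some symmetric locally Lipschitz regularizer is stably invex on $S$, then $\theta(S)<1/2$. If $\theta(S)<1/2-2\gamma$, then the ℓ1-norm is stably invex on $S$.
2. We have $k_1-\lceil4\gamma n\rceil\le k_{\rm inv}\le k_1$.
3. If $\ell\ge1$ and $k=k_1+1+\ell\le n$, then Theorem 1 applies to some support of size $k$, with $\kappa\le\gamma n/\ell$.

The proof is in Appendix C. For a Gaussian matrix with $m/n$ tending to a limit in $(0,1)$, a union bound on the inner products of the columns gives $\gamma=O(\sqrt{\log n/n})$ with probability tending to one. Hence

$$k_{\rm inv}=k_1-O(\sqrt{n\log n}).$$

Here $k_1$ is the neighborliness of a randomly projected cross-polytope, which is of order $n$ (Donoho, 2006). At sparsity $k_1+\varepsilon n$, with $\varepsilon>0$ fixed, part 3 also makes the Euclidean tolerance in Theorem 1 a vanishing fraction of $\|x-z\|_2$.

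## 4 FIDELITY TERMS, MATRICES AND ALGORITHMS

### 4.1 NON-CONVEX FIDELITY TERMS

Losses such as Cauchy, Geman–McClure and Welsch are used to resist outliers. Let $y=Az+\eta$, where $z$ is supported in $S$ and $\eta$ in $T$. In this subsection $A$ may have any shape. The convex competitor is

$$\text{minimize }\|x\|_1\quad\text{subject to}\quad\|Ax-y\|_1\le\|\eta\|_1. \tag{3}$$

**Theorem 4.** Suppose that, for some pair $(z,\eta)$ supported in $(S,T)$, the signal $z$ is not the unique solution of program (3). Let $f$ and $g$ be symmetric and locally Lipschitz, and let $r>0$. Then there are a possibly different pair $(z,\eta)$ supported in $(S,T)$ and a point $x$ with $\|x-z\|_2=r$ such that

$$0\in\partial_\rho g(x)+A^T\partial_{\rho'}f(Ax-y),\qquad \rho=4\|x-z\|_\infty,\quad\rho'=4\|A(x-z)\|_\infty.$$

Each radius can be replaced by zero when the corresponding function has form (a) or (b).

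The proof is in Appendix D.

### 4.2 LOW-RANK MATRICES

**Theorem 5.** Let $\mathcal A$ be a linear map on $\mathbb R^{n\times n}$ for which nuclear norm minimization fails to restore some matrix of rank at most $k$. Let $g$ be locally Lipschitz and depend only on singular values, and let $r>0$. Then there are $Z$ of rank at most $2k$ and $X$ with $\mathcal AX=\mathcal AZ$ and $\|X-Z\|_F=r$ such that

$$0\in\operatorname{conv}\bigcup_{X'}\partial g(X')+\operatorname{range}(\mathcal A^*).$$

Here $X'$ ranges over the matrices with the same singular values as $X$ and with $\|X'-X\|_*\le4\|X-Z\|_{\rm op}$.

The proof is in Appendix E.

### 4.3 DENOISING ITERATIONS

The argument does not need an objective function. Consider the iteration

$$v^+=D(v)-A^T\psi\big(AD(v)-y\big). \tag{4}$$

The map $D$ may be a proximal map or a learned denoiser. The map $\psi$ collects the fidelity gradient, the step size and any preconditioner.

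**Theorem 6.** Let $D$ commute with signed permutations, let $I-D$ be $L$-Lipschitz, and let $\psi$ be continuous and odd. Let $k\le n$. Suppose that $\|v-z\|_2\le C\|v-v^+\|_2$ for all $v$ and all $k$-sparse $z$, with $y=Az$. Then

$$k\le k_1+1+16L^2C^2\gamma n .$$

The proof is in Appendix F. The hypothesis holds with $C=1/(1-q)$ if each step contracts the error by a factor $q<1$. For the Gaussian matrices above and bounded $L$ and $C$, the conclusion is $k\le k_1+o(n)$.

## 5 THE RESTRICTED ISOMETRY THRESHOLD

Recall that $\delta_{2k}(A)$ is the least $\delta$ with $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $2k$-sparse $v$. The condition $\delta_{2k}<1/\sqrt2$ suffices for the ℓ1-norm, and its analogue for rank suffices for the nuclear norm (Cai & Zhang, 2014). For guarantees of this form we need neither symmetry nor a tolerance.

**Theorem 7.** Let $\delta>1/\sqrt2$, let $k$ be sufficiently large in terms of $\delta$, and let $n\ge4k$. For every lower semi-continuous coercive $g:\mathbb R^n\to\mathbb R$, there are $A\in\mathbb R^{(n-1)\times n}$ with $\delta_{2k}(A)<\delta$ and a $k$-sparse $z$ such that program (1) has a local minimizer other than $z$. The same holds for $n\times n$ matrices of rank at most $k$, with $n^2-1$ measurements.

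The proof is in Appendix G.

## 6 LIMITATIONS AND CONCLUSION

For uniform sparse restoration, a stably invex symmetric regularizer succeeds only where the ℓ1-norm succeeds on the same matrix. This does not exclude gains for a fixed signal independent of the matrix, such as those reported by Donoho et al. (2013). Nor does it exclude gains from careful initialization. Except where local minimizers are asserted, the points we find may be saddles.

We treat fidelity terms in the penalized form (2), and not as a constraint at a prescribed positive level. We do not know how far the tolerance in Theorem 1 can be reduced for general symmetric functions, or whether the factor two in Theorem 5 is necessary.

## A PROOF OF THEOREM 1

We use two classical results.

- **Borsuk (1933).** If $\mathbb S$ is a sphere centered at the origin of a finite-dimensional Euclidean space $X$, no continuous odd map $\mathbb S\to X\setminus\{0\}$ is homotopic to a constant in $X\setminus\{0\}$.
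- **Birkhoff (1946).** Every doubly stochastic matrix is a convex combination of permutation matrices.

The first lemma transfers Borsuk's theorem to set-valued maps, by the standard pseudo-gradient construction (Chang, 1981).

**Lemma 1.** Let $0\ne h\in X$. Let $\Gamma(t,u)\subset X$, for $(t,u)\in[0,1]\times\mathbb S$, be non-empty, convex and uniformly bounded, with closed graph. Suppose that $\Gamma(0,-u)=-\Gamma(0,u)$, and that every $\Gamma(1,u)$ contains a vector $v$ with $\langle v,h\rangle\ge0$. Then $0\in\Gamma(t,u)$ for some $(t,u)$.

*Proof.* Suppose not. The element of least norm in $\Gamma(t,u)$ has positive inner product with all of $\Gamma(t,u)$. Since the graph is compact, the same vector works in a neighborhood of $(t,u)$. A partition of unity gives a continuous map $E$ with

$$\langle E(t,u),v\rangle>0\quad\text{for all }v\in\Gamma(t,u).$$

For $s\in[0,1]$, the vector $E(0,u)-sE(0,-u)$ has positive inner product with $\Gamma(0,u)$, so it is non-zero. Thus $E(0,\cdot)$ is homotopic in $X\setminus\{0\}$ to an odd map. It is also homotopic to $E(1,\cdot)$.

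Finally, $(1-s)E(1,u)+sh$ is non-zero. For $s<1$ this follows by pairing it with the vector $v$ of the hypothesis. So $E(1,\cdot)$ is homotopic to a constant, which contradicts Borsuk's theorem. ∎

The second lemma is the cancellation described after Theorem 1.

**Lemma 2 (Mirror completion).** Let $c\in\mathbb R^n$ satisfy $\Delta=\|c_S\|_1-\|c_{S^c}\|_1\ge0$. Let $x[j]\in[-R,R]$ be given for $j\notin S$. Let $\nu$ be a non-negative measure of mass $\Delta$ on $[-R,R]$ that is invariant under $a\mapsto-a$. Put

$$\lambda=\nu+\sum_{j\notin S}|c[j]|\,\delta_{-\operatorname{sign}(c[j])x[j]} . \tag{5}$$

Let $q:(0,\|c_S\|_1)\to[-R,R]$ be the non-decreasing quantile function of $\lambda$. Cut its domain into consecutive open intervals $I_i$ of lengths $|c[i]|$, for $i\in S$ in increasing order, and define

$$x[i]=\frac1{c[i]}\int_{I_i}q, \tag{6}$$

with $x[i]=0$ if $c[i]=0$.

Then there is a convex combination $Q$ of signed permutation matrices $\Pi$, each satisfying $\|\Pi x-x\|_1\le4R$, such that $Q^Tc=0$. If $\nu$ is uniform on $[-R,R]$, they also satisfy $\|\Pi x-x\|_2\le4\sqrt\kappa R$, where $\kappa=\min\{1,\|c\|_\infty/\Delta\}$, read as $1$ if $\Delta=0$.

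*Proof.* The case $c=0$ is trivial. After changing the signs of coordinates, we may assume $c\ge0$.

*Step 1: a symmetric measure.* For $i\in S$, let $\lambda_i$ be the image under $q$ of Lebesgue measure on $I_i$, and let $\omega_i$ be the oscillation of $q$ on $I_i$. For $j\notin S$, let $\lambda_j=c[j]\delta_{x[j]}$ and $\omega_j=0$.

Each $\lambda_i$ has mass $c[i]$ and is supported within distance $\omega_i$ of $x[i]$. Monotonicity of $q$ gives $\sum_i\omega_i\le2R$. By equation (5), the measure

$$\Lambda=\sum_{i=1}^n\lambda_i=\nu+\sum_{j\notin S}c[j]\big(\delta_{x[j]}+\delta_{-x[j]}\big)$$

is invariant under $a\mapsto-a$.

*Step 2: pairing opposite entries.* Let $\varphi_i=d\lambda_i/d\Lambda$, chosen to vanish outside the support of $\lambda_i$. Define

$$M_{ij}=\int\varphi_i(a)\varphi_j(-a)\,d\Lambda(a).$$

Then $M_{ij}=M_{ji}\ge0$ and $\sum_jM_{ij}=c[i]$. If $M_{ij}>0$, some $a$ lies in the support of $\lambda_i$ while $-a$ lies in that of $\lambda_j$. Hence

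$$M_{ij}>0\implies|x[i]+x[j]|\le\omega_i+\omega_j. \tag{7}$$

*Step 3: the matrix $Q$.* Put $P_{ij}=M_{ij}/(c[i]+c[j])$, with $P_{ij}=0$ when $M_{ij}=0$. The row sums $p_i=\sum_jP_{ij}$ are at most one. The symmetric matrix $Q=\operatorname{diag}(1-p_i)-P$ satisfies

$$(Qc)[i]=c[i]-\sum_jP_{ij}\,(c[i]+c[j])=0 .$$

The matrix $\operatorname{diag}(1-p_i)+P$ is doubly stochastic. By Birkhoff's theorem it is the mean of a random permutation matrix, with permutation $\pi$. Give each off-diagonal entry the sign $-1$. When $\pi(i)=i$, give that entry the sign $-1$ with probability $P_{ii}/(1-p_i+P_{ii})$. The resulting signed permutation matrix $\Pi$ has mean $Q$.

*Step 4: the displacement.* Either $(\Pi x)[i]=x[i]$, or $(\Pi x)[i]=-x[\pi(i)]$ with $M_{i\pi(i)}>0$. By equation (7),

$$|(\Pi x-x)[i]|\le\omega_i+\omega_{\pi(i)}.$$

Thus $\|\Pi x-x\|_1\le2\|\omega\|_1\le4R$ and $\|\Pi x-x\|_2\le2\|\omega\|_2$.

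Suppose now that $\nu$ is uniform and $R,\Delta>0$. The open interval between the infimum and supremum of $q$ on $I_i$ has $\lambda$-mass at most $c[i]$, and $\nu$-mass $\omega_i\Delta/(2R)$. Therefore $\omega_i\le2R\kappa$. This bound is immediate if $R=0$ or $\Delta=0$. It follows that $\|\omega\|_2^2\le4R^2\kappa$. ∎

We now prove Theorem 1 from the two lemmas.

*Proof.* For $u\in\mathbb R^n$, apply Lemma 2 with $c=h$, $x_{S^c}=u_{S^c}$, $R=\|u_{S^c}\|_\infty$ and $\nu$ uniform, taking $\nu=\Delta\delta_0$ if $R=0$. Call the completed vector $\xi(u)$.

The measure in equation (5) depends weakly continuously on $u$, with locally bounded support. Weak convergence implies almost everywhere convergence of quantile functions. By bounded convergence in equation (6), the map $\xi$ is continuous. Define

$$x_t(u)=u+t(\xi(u)-u),\qquad 0\le t\le1. \tag{8}$$

The vector $x_t(u)-u$ is supported in $S$. Next put

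$$\mathcal N(x)=\big\{\Pi x:\ \|\Pi x-x\|_1\le4\|x_{S^c}\|_\infty,\ \ \|\Pi x-x\|_2\le4\sqrt\kappa\,\|x_{S^c}\|_\infty\big\},$$

$$W(x)=\operatorname{conv}\bigcup_{x'\in\mathcal N(x)}\partial g(x').$$

The sets $W(x)$ are non-empty, convex and locally bounded, and $W(-x)=-W(x)$. The graph of $W$ is closed, because there are finitely many $\Pi$ and the defining inequalities are closed.

Take $w\in\partial g(\xi(u))$, and let $Q$ be given by Lemma 2. Symmetry of $g$ gives

$$Qw\in W(\xi(u)),\qquad\langle Qw,h\rangle=0. \tag{9}$$

We proceed by cases.

- *Program (1).* Let $X=\ker A$, let $P_X$ be the orthogonal projection onto $X$, and let $\mathbb S\subset X$ have radius $r$. Set $\Gamma(t,u)=P_XW(x_t(u))$.
- *Program (2).* Let $X=\mathbb R^n$, and let $\mathbb S$ have radius $r$. Set $\Gamma(t,u)=W(x_t(u))+A^T\partial f(Au)$. The second term is odd because $f$ is even, and it is orthogonal to $h$.

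In both cases $\Gamma(0,\cdot)$ is odd, and equation (9) verifies the condition at $t=1$. Lemma 1 gives $(t,u)$ with $0\in\Gamma(t,u)$.

Put $x=x_t(u)$ and $z=x-u$. Then $z$ is supported in $S$, $\|x-z\|_2=r$, and $Ax-Az=Au$. The inclusion $0\in\Gamma(t,u)$ is the required stationarity. ∎

## B PROOF OF THEOREM 2

*Proof.* Repeat the preceding proof with $W=\partial g$. It suffices to find, on any given cube $[-B,B]^n$, a continuous map $\xi$ with $\xi(u)_{S^c}=u_{S^c}$ such that $\partial g(\xi(u))$ contains a vector $w$ with $\langle w,h\rangle\ge0$. For $i\in S$, let $\sigma[i]=\operatorname{sign}(h[i])$, with $\sigma[i]=1$ if $h[i]=0$. Set $\sigma=0$ outside $S$.

*Case (a).* Put $\phi(a)=s(|a|)$. The gradient formula for the Clarke subdifferential gives $\partial g(x)=\prod_i\partial\phi(x[i])$. The union of the sets $\partial\phi(a)$ over $|a|\le B$ is compact and symmetric. Let $b\ge0$ be its maximum, with $b\in\partial\phi(a_*)$.

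For $i\in S$, take $\xi(u)[i]=\sigma[i]a_*$ and $w[i]=\sigma[i]b$. For $j\notin S$, take any $w[j]\in\partial\phi(u[j])$. Then $\langle w,h\rangle\ge b\Delta\ge0$.

*Case (b).* Take $\xi(u)=u_{S^c}$. Apply the gradient inequality for $G$ to a point $a$ and to its image under a transposition. At points of differentiability this gives

$$a[i]<a[j]\implies\partial_iG(a)\ge\partial_jG(a)\ge0. \tag{10}$$

The point $\xi(u)$ lies in the closure of the open set on which $0<\sigma[i]x[i]<|x[j]|$ for all $i\in S$ and $j\notin S$. At points of differentiability in this set, equation (10) gives $\sigma[i]\partial_ig\ge|\partial_jg|$, and hence $\langle\nabla g,h\rangle\ge0$. A limit of such gradients is the required $w$.

*Local minimizers.* In case (b), $g$ attains its minimum on every affine subspace. Indeed, the intersection of the subspace with an orthant is a polyhedron without lines. On it $g$ is concave and bounded below, so the minimum is attained at a vertex.

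If two different signals supported in $S$ have the same data, a global minimizer differs from one of them, and we are done. Otherwise, choose $u$ minimizing $g(u_{S^c})$ over

$$\{u\in\ker A:\ \langle\sigma,u\rangle=1\}.$$

Put $x=u_{S^c}$ and $z=-u_S$. Then $Ax=Az$, $x\ne z$ and $x\ne0$.

For small $d\in\ker A$, let $t=\langle\sigma,d\rangle/\|h_S\|_1$. The vector $u+d-th$ is a competitor to $u$, so $g((x+d-th)_{S^c})\ge g(x)$.

By symmetry and equation (10), the partial derivatives $\partial_iG(|x|)$ for $i\in S$ have a common value $b>0$, and all the others lie in $[0,b]$. As $d\to0$, the mean value theorem gives

$$g(x+d)-g\big((x+d-th)_{S^c}\big)\ge(b-o(1))\|d_S\|_1-(b+o(1))\,|t|\,\|h_{S^c}\|_1 .$$

We have $|t|\le\|d_S\|_1/\|h_S\|_1$ and $\|h_{S^c}\|_1<\|h_S\|_1$. The right-hand side is therefore non-negative for small $d$, and $x$ is a local minimizer. ∎

### B.1 ADDITIONAL DISCUSSION ON THEOREM 2

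The penalties $|w|^p$ and $\log(1+|w|^p)$, for $0<p<1$, are not locally Lipschitz. They have spurious local minimizers for the simpler reason given by Ge et al. (2011).

Take a non-zero $h\in\ker A$ of minimal support and an index $i$ in that support. Put $z=-h[i]e_i$ and $x=z+h$. The columns of $A$ on the support of $x$ are independent. Every feasible perturbation of $x$ therefore activates a new coordinate, at infinite slope. So $x$ is a local minimizer, although $z$ is 1-sparse.

## C PROOF OF THEOREM 3

*Proof.* The first assertion of part 1 follows from Theorem 1. For the second, let $x=z+h$ with $0\ne h\in\ker A$. Let $w$ be a subgradient of the ℓ1-norm at $\Pi x$, where $\|\Pi x-x\|_1\le4\|h\|_\infty$. Since $\|w\|_\infty\le1$ and $\langle w,\Pi x\rangle=\|x\|_1$,

$$\langle w,h\rangle\ge\|x\|_1-4\|h\|_\infty-\|z\|_1\ge\big(1-2\theta(S)-4\gamma\big)\|h\|_1>0 .$$

No convex combination of such vectors lies in $\operatorname{range}(A^T)$.

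For parts 2 and 3, let $\tau_k(h)$ be the ℓ1-norm of $h$ outside its $k$ largest entries in magnitude. The average $\tau_k(h)/(n-k)$ is non-increasing in $k$, so

$$\tau_{k+\ell}(h)\le(1-\ell/n)\,\tau_k(h). \tag{11}$$

Every non-zero kernel vector satisfies $\tau_{k_1}(h)>\|h\|_1/2$. If $\ell=\lceil4\gamma n\rceil\le k_1$, equation (11) gives $\tau_{k_1-\ell}(h)>(1/2+2\gamma)\|h\|_1$. Part 1 now gives both bounds in part 2. If $\ell>k_1$, the lower bound is trivial.

For part 3, some non-zero kernel vector satisfies $\tau_{k_1+1}(h)\le\|h\|_1/2$. Let $S$ index its $k$ largest entries. Equation (11) gives $\Delta=\|h\|_1-2\tau_k(h)\ge\ell\|h\|_1/n$. Hence $\kappa\le\gamma n/\ell$. ∎

## D PROOF OF THEOREM 4

*Proof.* The hypothesis gives $h\ne0$ with $\|z+h\|_1\le\|z\|_1$ and $\|Ah-\eta\|_1\le\|\eta\|_1$. By the triangle inequality,

$$\|h_{S^c}\|_1\le\|h_S\|_1,\qquad\|(Ah)_{T^c}\|_1\le\|(Ah)_T\|_1 .$$

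Construct $x_t$ and $W$ from $(g,h,S)$ as in Appendix A. Construct $x'_t$ and $W'$ from $(f,Ah,T)$ in the same way. For a function of form (a) or (b), use the construction of Appendix B instead. On the sphere of radius $r$ in $\mathbb R^n$, set

$$\Gamma(t,u)=W(x_t(u))+A^TW'(x'_t(Au)).$$

This map is odd at $t=0$. At $t=1$, each summand contains a vector whose inner product with $h$ is non-negative. Lemma 1 gives a zero $(t,u)$.

Take $x=x_t(u)$, and define the new pair by $z=x-u$ and $\eta=Au-x'_t(Au)$. These vectors are supported in $S$ and $T$, and $Ax-y=x'_t(Au)$. ∎

## E PROOF OF THEOREM 5

*Proof.* Failure of nuclear norm minimization gives a non-zero $H\in\ker\mathcal A$ whose $k$ largest singular values sum to at least the sum of the others (Foucart & Rauhut, 2013, Theorem 4.40). After orthogonal changes of coordinates, $H=\operatorname{diag}(h)$ with $h\ge0$. Put $S=\{1,\dots,k\}$ and $\Delta=\|h_S\|_1-\|h_{S^c}\|_1\ge0$.

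For $U\in\ker\mathcal A$, let $B$ be its block on $S^c\times S^c$. Take a full singular value decomposition $B=\sum_{j>k}a_ju_jv_j^T$, and define

$$\alpha_j^\pm=\frac14\sum_{l>k}h[l]\,(u_j[l]\pm v_j[l])^2,\qquad\lambda_B=\Delta\delta_0+\sum_{j>k}\big(\alpha_j^+\delta_{-a_j}+\alpha_j^-\delta_{a_j}\big).$$

The last sum equals $\sum_{l>k}h[l]\mu_l$, where $\mu_l$ is the spectral measure of

$$-\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$$

at the unit vector $(e_l,e_l)/\sqrt2$. Thus $\lambda_B$ does not depend on the decomposition, has mass $\|h_S\|_1$, and is supported in $[-R,R]$ with $R=\|B\|_{\rm op}$. Its moments are polynomials in $B$, so it is weakly continuous in $B$.

Put $c[i]=h[i]$ for $i\in S$. For $j>k$, put $x[j]=a_j$ and

$$c[j]=\alpha_j^+-\alpha_j^-=\sum_{l>k}h[l]\,u_j[l]\,v_j[l].$$

Then $\lambda_B$ has the form (5), with

$$\nu=\Delta\delta_0+\sum_{j>k}\min(\alpha_j^+,\alpha_j^-)\,(\delta_{a_j}+\delta_{-a_j}).$$

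Define $x[i]$ for $i\in S$ by equation (6), and let $\xi(U)=\operatorname{diag}(x[1],\dots,x[k])\oplus B$. This matrix depends continuously on $U$.

In the bases obtained by appending the $u_j$ and the $v_j$ to $e_1,\dots,e_k$, the matrix $\xi(U)$ equals $\operatorname{diag}(x)$, and $H$ has diagonal $c$. There is a diagonal subgradient $\operatorname{diag}(w)$ at $\xi(U)$. It is obtained by averaging any subgradient over conjugation by diagonal sign matrices.

By invariance, $\operatorname{diag}(\Pi w)\in\partial g(\operatorname{diag}(\Pi x))$. Lemma 2 gives a convex combination of these subgradients that is orthogonal to $H$. It uses only matrices within nuclear distance $4R\le4\|U\|_{\rm op}$ of $\xi(U)$.

Now apply Lemma 1 on the Frobenius sphere of radius $r$ in $\ker\mathcal A$. Take $X=U+t(\xi(U)-U)$ and $Z=X-U$, and let $\Gamma(t,U)$ be the projection onto $\ker\mathcal A$ of the convex hull in the theorem. This map is bounded, has a closed graph, and is odd at $t=0$, so it has a zero. The block of $Z$ on $S^c\times S^c$ vanishes, and therefore $\operatorname{rank}Z\le2k$. ∎

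## F PROOF OF THEOREM 6

*Proof.* We may assume $\ell=k-k_1-1\ge1$. Take $h$ and $S$ from part 3 of Theorem 3, so that $\kappa\le\gamma n/\ell$. Put $\Phi=I-D$. For $u$ on the unit sphere of $\mathbb R^n$, write $v=x_t(u)$ as in equation (8), and set

$$\Gamma(t,u)=\operatorname{conv}\Phi(\mathcal N(v))+A^T\psi\big(A(u-\Phi(v))\big).$$

This map is odd at $t=0$. At $t=1$ it contains a vector orthogonal to $h$, by Lemma 2 and the identity $\Phi(\Pi v)=\Pi\Phi(v)$. Lemma 1 gives a zero $(t,u)$.

For $z=v-u$ we have $u-\Phi(v)=D(v)-z$. Hence $v-v^+=\Phi(v)-w$ for some $w\in\operatorname{conv}\Phi(\mathcal N(v))$. Every point of $\mathcal N(v)$ is within Euclidean distance $4\sqrt\kappa$ of $v$. It follows that

$$1=\|v-z\|_2\le C\|v-v^+\|_2\le4LC\sqrt{\gamma n/\ell},$$

which is the claimed bound. ∎

## G PROOF OF THEOREM 7

The kernel vectors below are the extremal examples for the ℓ1-norm (Davies & Gribonval, 2009; Cai & Zhang, 2014). We arrange perturbed copies of them in a cycle, along which no function can strictly decrease.

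*Proof.* For $h\ne0$, let $\beta(h)$ be the fraction of $\|h\|_2^2$ carried by its $2k$ largest entries. Let $A_h$ have as rows an orthonormal basis of $h^\perp$, multiplied by $\sqrt{2/(2-\beta(h))}$. For $2k$-sparse $v$ we have $\langle v,h\rangle^2\le\beta(h)\|v\|_2^2\|h\|_2^2$. Therefore

$$\delta_{2k}(A_h)\le\frac{\beta(h)}{2-\beta(h)}. \tag{12}$$

Let $p=\lceil(1+\sqrt2)k\rceil$ and $N=k+p\le n$. Identify the first $N$ coordinates with $\mathbb Z/N\mathbb Z$. Let $z_l$ equal $N/k$ on $\{l+1,\dots,l+k\}$ and zero elsewhere. The average $\bar x$ of the $z_l$ equals one on all $N$ coordinates. With $a=p/k$,

$$\beta(\bar x-z_l)=\frac{a^2+1}{a^2+a}\longrightarrow2\sqrt2-2\qquad(k\to\infty).$$

The bound (12) then tends to $1/\sqrt2$, so it is below $\delta$ for large $k$.

For $0<\varepsilon<1$, define the $N$-periodic sequence

$$x_l=\varepsilon\sum_{j\ge0}(1-\varepsilon)^jz_{l-j}.$$

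It satisfies $x_l=(1-\varepsilon)x_{l-1}+\varepsilon z_l$, and $x_l\to\bar x$ as $\varepsilon\to0$. For small $\varepsilon$, every matrix $A_l=A_{x_{l-1}-z_l}$ therefore has $\delta_{2k}(A_l)<\delta$. The feasible set for the pair $(A_l,z_l)$ is the line through $z_l$, $x_l$ and $x_{l-1}$, which occur on it in this order.

By periodicity, some $l$ satisfies $g(x_l)\ge g(x_{l-1})$. Minimize $g$ over the closed half-line that starts at $x_l$ and contains $x_{l-1}$. The minimum exists by coercivity and lower semi-continuity. If it is attained at $x_l$, then it is also attained at $x_{l-1}$. So it is attained at an interior point of the half-line, and this point is a local minimizer of program (1) different from $z_l$.

For matrices, place the same vectors on the diagonal and define $\beta$ by singular values. Von Neumann's trace inequality gives equation (12) for matrices of rank at most $2k$, and the rest of the proof is unchanged. ∎
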